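\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\unit}{[0,1]}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Pdim}{\mathrm{Pdim}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\dd}{\mathbf{d}}
\newtheorem{them}{Theorem}[section]
\newtheorem{defin}[them]{Definition}
\newtheorem{prop}[them]{Proposition}
\newtheorem{example}[them]{Example}
\newtheorem{lemma}[them]{Lemma}

\title{How Much Fat Shattering Dimension Can a Given\\
Continuous Logic Connective Create?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous logic connective $u:\unit^k\to\unit$ combines $k$ function
classes into one. Duan bounded the Fat Shattering dimension of scale
$\epsilon$ of the new class using a modulus of continuity of $u$. We fix the
connective and ask for the largest dimension that it can actually produce from
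classes of dimensions $d_1,\ldots,d_k$.

Our main result answers this question asymptotically for every piecewise
analytic connective, and so for every connective written with sums, products,
maxima and minima. The answer is $(\kappa+o(1))\log_2(1/\epsilon)$, where the
integer $\kappa$ is the sum of the $d_i$ minus the optimum of a set cover
problem determined by $u$. For multiplication, $\kappa=\min(d_1,d_2)$; for a
connective built from a graph, $\kappa$ is a matching number.

For an arbitrary connective and arbitrary scales, we determine the answer up
to factors depending only on $k$, and we characterize the connectives which
preserve finite pseudo-dimension. We end with some open questions.
\end{abstract}

\section{Introduction}

In statistical learning theory, complicated hypotheses are often assembled
from simple ones. For instance, the probability that a machine breaks down may
be modelled as the probability of an overload times the probability of failure
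under overload, with each factor taken from its own function class. How complex
can the class of products be? Would a maximum in place of the product make a
difference?

The usual measure of complexity here is the Fat Shattering dimension. Duan
\cite{duan} bounded it for the class $u(\F_1,\ldots,\F_k)$ built with a
continuous logic connective $u$. For a Lipschitz connective, his bound is of
order $\log(1/\epsilon)$ times the sum of the dimensions of the $\F_i$ at a
smaller scale. It depends on $u$ only through a modulus of continuity, so it
does not tell the product from the maximum. This report asks which features of
$u$ decide the true answer. For piecewise analytic connectives, the leading
term turns out to depend only on which variables occur together in a piece.

\subsubsection*{Report outline}

Section \ref{overview} recalls the definitions, and Section \ref{question}
states our question and discusses earlier work. Section \ref{analytic} contains
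the main result, Theorem \ref{main}. Section \ref{arbitrary} treats arbitrary
connectives by a different method. Results which we use without proof are
stated with a reference.

\section{Brief Overview of Shattering}\label{overview}

Throughout, $k\geq2$, $Q=\unit^k$, logarithms have base $2$, and $H$ is the
binary entropy function. A {\em function class} is a collection of functions
from a set $X$ to $\unit$. The classes which we construct have countable
domains, so measurability plays no role.

\begin{defin}[\cite{ks}]
Let $\epsilon>0$. A collection $\F$ of real functions on $X$ {\em
$\epsilon$-shatters} a finite set $S\subseteq X$, with {\em witness}
$c\in\mathbb{R}^S$, if for each $\sigma\in\{0,1\}^S$ some $f\in\F$ satisfies
\[
f(x)\geq c_x+\epsilon\ \textnormal{ when }\sigma_x=1,\qquad
f(x)\leq c_x-\epsilon\ \textnormal{ when }\sigma_x=0.
\]
The {\em Fat Shattering dimension} $\fat_\epsilon(\F)$ is the supremum of the
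sizes of such sets.
\end{defin}

The {\em pseudo-dimension} is $\Pdim(\F)=\sup_{\epsilon>0}\fat_\epsilon(\F)$.
Classes of finite pseudo-dimension are also known as VC-subgraph classes. A
{\em chain} is a class which is totally ordered by pointwise comparison. The
{\em direct product} of classes on disjoint domains consists of all functions
on the union whose restrictions lie in the respective classes.

\begin{prop}\label{basic}
A chain has pseudo-dimension at most $1$. At each scale, the Fat Shattering
dimension of a direct product of nonempty classes is the sum of the dimensions
of the factors.
\end{prop}
\begin{proof}
The patterns $(0,1)$ and $(1,0)$ on two points require incomparable functions.
A direct product shatters a set exactly when each factor shatters its own part
of the set.
\end{proof}

\section{The Worst Case for a Fixed Connective}\label{question}

A {\em connective} is a continuous function $u:Q\to\unit$. Given function
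classes $\F_1,\ldots,\F_k$ on $X$, the class $u(\F_1,\ldots,\F_k)$ consists of
the functions $x\mapsto u(f_1(x),\ldots,f_k(x))$ with $f_i\in\F_i$. Our
question is to determine the following quantity.

\begin{defin}
For $\epsilon,\delta>0$ and positive integers $\dd=(d_1,\ldots,d_k)$, let
\[
\Phi_u(\epsilon,\delta;\dd)=\sup\{\fat_\epsilon(u(\F_1,\ldots,\F_k)):
\fat_\delta(\F_i)\leq d_i\textnormal{ for all }i\},
\]
the supremum being over all domains and classes. Write $D=d_1+\ldots+d_k$.
\end{defin}

Duan's bound \cite{duan} was obtained from the entropy estimate of Mendelson
and Vershynin \cite{mv}. Attias and Kontorovich \cite{ak} removed the
dependence of the scale on $k$. For $u$ which is $1$-Lipschitz in the supremum
norm and small $a>0$, they obtain $O(D\log^{1+a}(k/\epsilon))$ with $\delta$
proportional to $a\epsilon$. For the maximum, minimum and median they obtain
$O(D\log^2(2D))$ with $\delta=\epsilon$, and they give a lower bound of order
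$D\log k$ for the maximum. Aiyer, Mansour, Moran, Shao and Waknine
\cite{aiyer} showed that $1$-Lipschitz connectives preserve uniform convergence
without loss of scale, using covering estimates at the optimal scale; see
\cite{ahmw} for further estimates of this kind. We know of no earlier work which
finds the order of $\Phi_u$ for each $u$, or the leading constant even for
multiplication.

It is well known that a sum of two VC-subgraph classes need not be VC-subgraph.
Here is a quantitative form of this fact. As in a construction of
\cite[Section 5.1]{duan}, based on an idea of Pestov, the values of a function
reveal which function it is.

\begin{example}\label{mean}
The mean of two chains can $\epsilon$-shatter $n$ points, where
$\epsilon=2^{-n-2}$.
\end{example}
\begin{proof}
If $\sigma\in\{0,1\}^n$ is the binary expansion of $j$, let
$f^\sigma(x)=(j+\sigma_x)2^{-n}$ and $g^\sigma(x)=1-j2^{-n}$. Both families are
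chains, and $(f^\sigma(x)+g^\sigma(x))/2=1/2+2\epsilon\sigma_x$.
\end{proof}

In particular, the mean admits no bound in terms of $D$ alone.\footnote{An
arXiv version of \cite{ak} lists the mean among the rules covered by its bound
in terms of $D$ alone. Example \ref{mean} shows that it has to be excluded.} In
the example, one class stores about $\log(1/\epsilon)$ bits, and the other is
spent on keeping $u$ near the witness. The main result says that the best one
can do is to use this device on several groups of variables, losing one unit of
dimension in each group.

\section{The Fat Shattering Dimension for a Piecewise Analytic Connective}
\label{analytic}

\subsection{Construction of the set cover problem}

\begin{defin}
A connective $u$ is {\em piecewise analytic} if there are functions
$u_1,\ldots,u_M$, real analytic on a neighbourhood of $Q$, such that
$u(p)\in\{u_1(p),\ldots,u_M(p)\}$ for every $p\in Q$.
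\end{defin}

This includes every connective obtained from analytic functions by sums,
products, maxima and minima, and in particular the piecewise linear connectives
of continuous logic.

The closed sets $\{u=u_l\}$ cover $Q$. Those with empty interior are nowhere
dense, so the others still cover $Q$. We therefore always assume that each
$u_l$ agrees with $u$ on a nonempty open set, and we call the $u_l$ the {\em
pieces} of $u$. The {\em support} $S_l\subseteq\{1,\ldots,k\}$ is the set of
variables on which $u_l$ depends, and $V=S_1\cup\ldots\cup S_M$. As a
continuous selection from finitely many Lipschitz functions on a convex set,
$u$ is Lipschitz. We write $L$ for its least Lipschitz constant in the supremum
norm.

\begin{defin}
Let $\cov(\dd)$ be the least length of a list of supports, with repetitions
allowed, in which each $i\in V$ occurs at least $d_i$ times. Set
\[
\kappa=\sum_{i\in V}d_i-\cov(\dd).
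\]
\end{defin}

Call a list $T_1,\ldots,T_J$ of nonempty sets {\em admissible} if each $T_j$ is
contained in a support and each $i$ lies in at most $d_i$ of the sets.

\begin{prop}\label{packing}
The maximum of $\sum_j(|T_j|-1)$ over admissible lists is $\kappa$.
\end{prop}
\begin{proof}
Adding singletons does not change the sum, so we may assume that each $i\in V$
occurs exactly $d_i$ times. The sum is then $\sum_{i\in V}d_i-J$, and
$J\geq\cov(\dd)$. Equality is reached by deleting surplus elements from the sets
of a shortest cover.
\end{proof}

\subsection{Main Result}

\begin{them}\label{main}
Let $u$ be a nonconstant piecewise analytic connective, and fix $\dd$ and
$\lambda>0$.
\begin{enumerate}
\item If $\lambda<1/L$, then as $\epsilon\to0$,
\[
\Phi_u(\epsilon,\lambda\epsilon;\dd)=
\Big(\sum_{i\in V}d_i-\cov(\dd)+o(1)\Big)\log\frac1\epsilon.
\]
Moreover, dimension at least $\kappa\log(1/\epsilon)-O(1)$ is reached by classes
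with $\Pdim(\F_i)\leq d_i$.
\item If $\lambda>1/L$, then $\Phi_u(\epsilon,\lambda\epsilon;\dd)=\infty$ for
all small $\epsilon$.
\end{enumerate}
\end{them}

The upper bound rests on two lemmas. The first surrounds each point away from a
level set of $u$ by a box, in the manner of a Whitney decomposition. Among points
with boxes of the same type, each variable of a piece is nearly determined by
the other variables of that piece, unless its side of the box is long.

\begin{lemma}\label{boxes}
Fix $\theta\in(0,1)$ and an integer $N\geq3$, and write $h=\epsilon^{2/N}$.
There is $K=K(u,\theta,N)$ such that for all small $\epsilon$ and all
$c\in\unit$, the points $p\in Q$ with $|u(p)-c|\geq\epsilon$ can be divided into
at most $(\log(1/\epsilon))^K$ {\em types}. Each type has radii
$r_{l,i}\in[\epsilon/K,h]$, for $l\leq M$ and $i\in S_l$, with the following
properties.
\begin{enumerate}
\item[(a)] If $p$ has this type, $p'\in Q$, and $|p_i'-p_i|\leq r_{l,i}$ for all
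$l$ and all $i\in S_l$, then $u(p')-c$ has the sign of $u(p)-c$ and
$|u(p')-c|>(1-\theta)\epsilon$.
\item[(b)] Suppose $r_{l,i}<h$ and $\Lambda\geq1$. For $j\in S_l\setminus\{i\}$,
let $I_j$ be an interval of length $\Lambda r_{l,j}$. Then the values of $p_i$,
over all $p$ of this type with $p_j\in I_j$ for these $j$, are covered by $K$
intervals of length $\Lambda r_{l,i}$.
\end{enumerate}
\end{lemma}

The second lemma is where $\kappa$ appears. An {\em array} is a finite set $E$
which is partitioned both into {\em rows}, indexed by $1,\ldots,k$ and possibly
empty, and into {\em columns}. We require that each column meet each row at most
once, and that the indices of the rows which it meets lie in a single support.

\begin{lemma}\label{counting}
Let $E$ be an array, let $K$ and $R$ be positive integers, and let
$Y\subseteq[0,2^R)^E$ be a finite set satisfying the following.
\begin{enumerate}
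\item[(R)] For each $i$, the collection $Y$ of functions on $E$ does not
$K$-shatter any $d_i+1$ elements of row $i$.
\item[(C)] Let $e\in E$ and $\Lambda\geq1$. If each $y_{e'}$, for $e'\neq e$ in
the column of $e$, is confined to an interval of length $\Lambda$, then the
possible values of $y_e$, for $y\in Y$, are covered by $K$ intervals of length
$\Lambda$.
\end{enumerate}
Then, as $R\to\infty$,
\[
\log\big|\{(\lfloor y_e\rfloor)_{e\in E}:y\in Y\}\big|
\leq\kappa R+O(R^{2/3}\log R),
\]
where the implied constant depends only on $|E|$ and $K$.
\end{lemma}

\subsection{Proofs}

To prove Lemma \ref{boxes}, we need a standard fact about the real field with
restricted analytic functions. This structure is o-minimal, and the statement
below is definable choice followed by the $C^1$ monotonicity theorem, both with
parameters.

\begin{them}[See \cite{vdm}]\label{tame}
Let $Z_b\subseteq Q$ be a family of sets defined by a fixed finite system of
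inequalities, each polynomial in the real parameters $b$ and in finitely many
functions analytic near $Q$. There is $K_0$ such that for all $b$ and $i$, the
projection of $Z_b$ to the $i$-th axis is a union of at most $K_0$ points and
open intervals, and each of these intervals $I$ carries a $C^1$ map
$\gamma:I\to Z_b$ with $\gamma_i(s)=s$ and with all coordinates monotone.
\end{them}

\begin{proof}[Proof of Lemma \ref{boxes}]
We treat $u(p)\geq c+\epsilon$; the other case is symmetric and has its own
types. Put $\omega=\theta\epsilon/(2M+2)$. The $M+1$ numbers
\[
c+(1-\theta)\epsilon+2j\omega,\qquad j=0,\ldots,M,
\]
are less than $c+\epsilon$, and each $u_l(p)$ is at distance less than $\omega$
from at most one of them. Hence one of them, say $c'$, satisfies
$|u_l(p)-c'|\geq\omega$ for all $l$. Choose
$\omega_l\in\{\omega,2\omega,4\omega,\ldots\}$ with
$\omega_l\leq|u_l(p)-c'|<2\omega_l$.

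Let $\beta=3^{-k}/2$. For each $l$, consider the vectors
$r_l=(r_{l,i})_{i\in S_l}$ with entries in $\{h,h/2,h/4,\ldots\}$ such that
\begin{equation}\label{small}
|\partial^\alpha u_l(p)|\,r_l^\alpha\leq\beta\omega_l
\quad\textnormal{for all multi-indices $\alpha$ on $S_l$ with }1\leq|\alpha|<N.
\end{equation}
These derivatives are bounded on $Q$, so some such vector has all entries at
least $\epsilon/K$, provided $K$ is large. Starting from it, double entries one
at a time for as long as possible. At the end, for each $i$ with $r_{l,i}<h$,
there is a multi-index $\alpha=\alpha(l,i)$ with $\alpha_i\geq1$, $|\alpha|<N$
and
\begin{equation}\label{large}
|\partial^\alpha u_l(p)|\,r_l^\alpha>2^{-N}\beta\omega_l.
\end{equation}
The type of $p$ records $c'$ and all the $\omega_l$, $r_{l,i}$ and
$\alpha(l,i)$. There are boundedly many of these, each with
$O(\log(1/\epsilon))$ possible values, which gives the number of types.

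For $p'$ as in (a), Taylor's formula and \eqref{small} give
\[
|u_l(p')-u_l(p)|\leq\beta\omega_l\sum_\alpha\frac1{\alpha!}+O(h^N)
\leq\frac{\omega_l}2+O(\epsilon^2)<\omega_l
\]
when $\epsilon$ is small. So no piece takes the value $c'$ on the convex set of
these $p'$, and neither does $u$. Since $u(p)>c'$, we have
$u(p')>c'\geq c+(1-\theta)\epsilon$, which is (a).

For (b), write $r_j=r_{l,j}$, let $\alpha'$ be $\alpha(l,i)$ with its $i$-th entry
lowered by one, and set
$g=r_l^{\alpha'}\partial^{\alpha'}(u_l-c')/\omega_l$. By the choice of
$\omega_l$, \eqref{small} and \eqref{large}, every point of our type satisfies
\[
|g|\leq2,\qquad r_j|\partial_jg|\leq1\ \ (j\in S_l),\qquad
r_i|\partial_ig|\geq2^{-N}\beta.
\]
Let $Z$ be the set of all $p\in Q$ satisfying these inequalities and the
conditions $p_j\in I_j$. It belongs to one of finitely many families as in Theorem
\ref{tame}, and these families depend only on $u$ and $N$. Let $\gamma:I\to Z$ be
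one of the resulting curves. Along $\gamma$, the derivative $\partial_ig$ has
constant sign and each $\gamma_j$ is monotone. Integrating the chain rule between
$s<s'$ in $I$ therefore yields
\[
2^{-N}\beta\,\frac{s'-s}{r_i}\leq|g(\gamma(s'))-g(\gamma(s))|
+\sum_{j\in S_l\setminus\{i\}}\frac{|\gamma_j(s')-\gamma_j(s)|}{r_j}
\leq4+k\Lambda.
\]
So the projection of $Z$ consists of boundedly many points and intervals of length
$O(\Lambda r_i)$. This proves (b), after enlarging $K$.
\end{proof}

Next we turn to Lemma \ref{counting}. The following proposition says that, in the
absence of shattering, some coordinate of each point can be guessed from the
others. Its proof combines a dimension count in the style of Frankl and Pach
\cite{fp} with the idea of orienting a one-inclusion graph \cite{hlw}.

\begin{prop}\label{lists}
Let $A\subseteq\mathbb{Z}^r$ be finite and let $b$ be a positive integer. Suppose
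there is no $a\in\mathbb{Z}^r$ such that all $2^r$ ways of prescribing, for each
$j$, either $z_j\leq a_j$ or $z_j\geq a_j+b$ are realized by points $z\in A$. Then
$A=A_1\cup\ldots\cup A_r$, where each line parallel to the $j$-th axis contains at
most $rb$ points of $A_j$.
\end{prop}
\begin{proof}
Let $A'\subseteq A$ be nonempty and contained in one coset of $b\mathbb{Z}^r$. We
claim that some axis-parallel line contains between $1$ and $r$ points of $A'$.
Otherwise at most $r|A'|/(r+1)<|A'|$ such lines meet $A'$, so there is a nonzero
function $\varphi:A'\to\mathbb{R}$ with sum zero on every axis-parallel line. Let
$a$ be a coordinatewise minimal point with $\varphi(a)\neq0$. The sum of $\varphi$
over the orthant $\{z\leq a\}$ is $\varphi(a)$, and replacing a condition
$z_j\leq a_j$ by $z_j>a_j$ only changes the sign of an orthant sum. So all $2^r$
orthants meet $A'$. In $A'$, the inequality $z_j>a_j$ implies $z_j\geq a_j+b$,
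which contradicts the hypothesis.

In each coset, repeatedly take such a line, move its remaining points to the set
$A_j$ for its direction, and continue with the points that are left. A line is
used at most once for each coset, and it meets $b$ cosets.
\end{proof}

\begin{proof}[Proof of Lemma \ref{counting}]
We describe $(\lfloor y_e\rfloor)_e$ by a short binary string to a decoder who
knows $Y$. For $0\leq v\leq R$, let $[y_e]_v=\lfloor2^{v-R}y_e\rfloor$, the first
$v$ of the $R$ binary digits of $\lfloor y_e\rfloor$. Let the columns be
$C_1,\ldots,C_J$. For $t\in\{0,\ldots,R\}^J$, the {\em truncation of $y$ at $t$}
consists of the numbers $[y_e]_{t_j}$, for all $j$ and $e\in C_j$.

{\em Lists.} Fix $t$ and a set $G$ of $d_i+1$ elements of row $i$. Let
$A\subseteq\mathbb{Z}^G$ be the set of truncations at $t$ of members of $Y$,
restricted to $G$. The conditions $[y_e]_v\leq a_e$ and $[y_e]_v\geq a_e+2K+1$
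leave a gap of at least $2K$ in the values of $y_e$. So by (R), Proposition
\ref{lists} applies with $b=2K+1$. Fix a decomposition $A=\bigcup_{e\in G}A_e$ for
each $t$ and $G$. Say that $e$ is {\em listed} for $(y,t)$ if, for some $G$
containing $e$, the point given by $y$ lies in $A_e$. We have two facts.
\begin{enumerate}
\item[(i)] For each $(y,t)$, at most $d_i$ elements of row $i$ are not listed,
because every $G$ contains a listed element.
\item[(ii)] Given $t$, an element $e\in C_j$ and the truncation of $y$ at $t$
outside $C_j$, the decoder can write down $O(1)$ numbers which include
$[y_e]_{t_j}$ if $e$ is listed. This is because $G\setminus\{e\}$ avoids $C_j$ for
every $G$ containing $e$.
\end{enumerate}
For $e\in C_j$, let $v_e(y,t)$ be the largest $v\leq R$ such that $e$ is listed
after $t_j$ is replaced by $v$, or $-1$ if there is none. Note that $v_e(y,t)$
does not depend on $t_j$.

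{\em One round.} Let $w=\lceil R^{1/3}\rceil$. Suppose the decoder knows $t$ and
the truncation of $y$ at $t$, where all $t_j\leq R-w$. We send the next $w$ digits
of every entry. Call $e\in C_j$
\[
\textit{active}\ \textnormal{ if }v_e<t_j,\qquad
\textit{borderline}\ \textnormal{ if }t_j\leq v_e<t_j+w,\qquad
\textit{safe}\ \textnormal{ if }v_e\geq t_j+w.
\]
First send the status of every element. For a safe $e$, send $v_e$ and the
position of $[y_e]_{v_e}$ in the list from (ii), which takes $O(\log R)$ bits. For
a borderline $e$, send the $w$ digits themselves. Do the same for all but one of
the active elements in each column which has any. The rest of the column is now
known to $t_j+w$ digits. By (C) with $\Lambda=2^{R-t_j-w}$, the last active element
has at most $2K$ possible values of $[y_e]_{t_j+w}$, so it takes $O(1)$ bits.

Active elements are not listed for $(y,t)$. Let $T_j$ be the set of rows of the
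active elements of $C_j$. By (i), the nonempty sets $T_j$ form an admissible list.
By Proposition \ref{packing}, the round takes at most
\[
\kappa w+w\cdot(\textnormal{number of borderline elements})+O(\log R)
\]
bits.

{\em Staggering the columns.} Let $W=w^2$ and $s_0=\lfloor(R-W)/w\rfloor$. For an
offset $a\in\{0,\ldots,W-1\}^J$, perform the rounds at
$t=a+(sw,\ldots,sw)$ for $s=0,\ldots,s_0-1$. Fix $y$, a round $s$, an element
$e\in C_j$, and all coordinates of $a$ other than $a_j$. Then $v_e$ is fixed, so
$e$ is borderline for at most $w$ of the $W$ values of $a_j$. By averaging, each
$y$ has an offset for which the total number of borderline elements in all rounds
is at most $s_0|E|w/W\leq|E|R/W$.

Send this offset, the truncation at $a$, the $s_0$ rounds, and the fewer than
$W+w$ remaining digits of each entry. The total length is at most
\[
\kappa R+\frac{|E|Rw}{W}+O\Big(\frac Rw\log R\Big)+O(W)
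=\kappa R+O(R^{2/3}\log R).\qedhere
\]
\end{proof}

Lemma \ref{counting} is useful only for arrays of bounded size, so we must reduce
a large shattered set to boundedly many of its points. We use the net theorem for
partial concept classes, versions of which are due to Anderson \cite{anderson} and
to Bourneuf, Charbit and Thomass\'e \cite{bct}. For completeness, we derive the
form we need from the next result.

\begin{them}[\cite{ahhm}; see {\cite[Lemma 9]{ak}}]\label{disamb}
Suppose a family of partial $\{0,1\}$-valued functions on $n$ points does not
realize all binary patterns on any $d+1$ points. Then there is a set of at most
$(n+1)^{(d+1)\log n+2}$ total functions which contains an extension of each
member.
\end{them}

\begin{prop}\label{net}
For all $d$ and $\eta>0$ there is $m=m(d,\eta)$ with the following property. If
$\F$ is a collection of real functions on a finite set $X\neq\emptyset$ with
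$\fat_\delta(\F)\leq d$, and $s:X\to\mathbb{R}$, then there is $B\subseteq X$ with
$|B|\leq m$ such that every $f\in\F$ with $f\leq s-\delta$ on $B$ satisfies
$f\geq s+\delta$ at fewer than $\eta|X|$ points.
\end{prop}
\begin{proof}
View $f$ as the partial function equal to $0$ where $f\leq s-\delta$ and to $1$
where $f\geq s+\delta$. Let $m\geq8/\eta$ and draw $2m$ independent uniform points.
Let $P$ be the probability that the first $m$ points fail as a choice of $B$. By
Chebyshev's inequality, with probability at least $P/2$, some $f$ is $0$ at the
first $m$ points and $1$ at $\eta m/2$ or more of the last $m$. Now fix the points,
and swap the $j$-th with the $(m+j)$-th at random, independently for each $j$. A
given total function has the preceding property with probability at most
$2^{-\eta m/2}$. By Theorem \ref{disamb},
\[
P\leq2(2m+1)^{(d+1)\log(2m)+2}\,2^{-\eta m/2},
\]
which is less than $1$ for large $m$.
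\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem \ref{main}]
{\em The upper bound in part 1.} Put $\delta=\lambda\epsilon$ and
$\theta=1-\lambda L$. Fix $N\geq3$ and $\eta\in(0,1/(4k))$ with
$H(2k\eta)+\eta<1$. Suppose $\fat_\delta(\F_i)\leq d_i$ for all $i$, and that
$u(\F_1,\ldots,\F_k)$ $\epsilon$-shatters a set $X$ of $n$ points with witness $c$.
For each $\sigma\in\{0,1\}^X$, choose $f^\sigma=(f_1^\sigma,\ldots,f_k^\sigma)$
realizing $\sigma$. Lemma \ref{boxes}, at level $c_x$, assigns a type to
$f^\sigma(x)\in Q$. For $i\in V$, let $\rho_i^\sigma(x)$ be the least of the radii
$r_{l,i}$ of this type.

If $\sigma_x\neq\tau_x$, then
\begin{equation}\label{far}
|f_i^\tau(x)-f_i^\sigma(x)|>\rho_i^\sigma(x)+2\delta
\quad\textnormal{for some }i\in V.
\end{equation}
Otherwise, some point $p'$ as in Lemma \ref{boxes}(a), for $p=f^\sigma(x)$, would
lie within $2\delta$ of $f^\tau(x)$. But (a) gives
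$|u(p')-u(f^\tau(x))|>(2-\theta)\epsilon>2L\delta$, a contradiction.

For each $i\in V$, apply Proposition \ref{net} to $\F_i$ with
$s=f_i^\sigma+\rho_i^\sigma+\delta$, and to $-\F_i$ with
$s=-f_i^\sigma+\rho_i^\sigma+\delta$. The union $B^\sigma$ of the resulting sets has
at most $m=2k\,m(D,\eta)$ points. Note that $m$ depends on neither $N$ nor
$\epsilon$. By \eqref{far}, any $\tau$ satisfying
\begin{equation}\label{close}
|f_i^\tau(x)-f_i^\sigma(x)|\leq\rho_i^\sigma(x)
\quad\textnormal{for all }x\in B^\sigma\textnormal{ and }i\in V
\end{equation}
differs from $\sigma$ in fewer than $2k\eta n$ places. So there are at most
$2^{H(2k\eta)n}$ such $\tau$.

Let the {\em label} of $\sigma$ consist of the set $B^\sigma$ and, for each
$x\in B^\sigma$, the type of $f^\sigma(x)$ and the $k$ integers
$\lfloor f_i^\sigma(x)/h\rfloor$. The number of labels is at most
\[
(n+1)^m(\log(1/\epsilon))^{Km}(2/h)^{km}.
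\]
Fix a label, with set $B$ and radii $r_{x,l,i}$ for $x\in B$. Form the array
\[
E=\{(x,l,i):x\in B,\ l\leq M,\ i\in S_l,\ r_{x,l,i}<h\},
\]
with rows indexed by $i$ and columns by $(x,l)$. Let $Y$ consist of the vectors
$y^\sigma$ given by $y^\sigma_{x,l,i}=f_i^\sigma(x)/r_{x,l,i}$, for all $\sigma$
with this label. Then $|E|\leq mMk$ and $Y\subseteq[0,2^R)^E$ with
$R=\log(1/\epsilon)+O(1)$.

We check the hypotheses of Lemma \ref{counting} with an integer
$K'\geq\max(K,\lambda K)$ in place of $K$. Two entries with the same $x$ and $i$ are
positive multiples of each other, so they cannot be shattered together. Since
$K'r_{x,l,i}\geq\delta$, a $K'$-shattered subset of row $i$ thus gives a set of the
same size which $\F_i$ $\delta$-shatters. This proves (R). Condition (C) follows
from Lemma \ref{boxes}(b), because the label already confines each coordinate of
radius $h$ to an interval of length $h\leq\Lambda h$.

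Hence each label gives at most $2^{(\kappa+o(1))\log(1/\epsilon)}$ vectors
$\lfloor y^\sigma\rfloor$. If $\sigma$ and $\tau$ share both the label and this
vector, then \eqref{close} holds. Counting the $2^n$ patterns and taking logarithms,
\[
n\leq H(2k\eta)n+m\log(n+1)+\Big(\kappa+\frac{2km}N+o(1)\Big)\log\frac1\epsilon,
\]
where $o(1)$ depends on neither $n$ nor the classes. As
$m\log(n+1)\leq\eta n+O(1)$, we obtain
\[
\limsup_{\epsilon\to0}\frac{\Phi_u(\epsilon,\lambda\epsilon;\dd)}{\log(1/\epsilon)}
\leq\frac{\kappa+2km/N}{1-H(2k\eta)-\eta}.
\]
Let $N\to\infty$, and then $\eta\to0$.

{\em The lower bound in part 1.} Let $T\subseteq S_l$ with $|T|\geq2$. We construct
chains $\F_i$ for $i\in T$, and classes of a single function for $i\notin T$, whose
composition $\epsilon$-shatters $(|T|-1)\log(1/\epsilon)-O(1)$ points. Taking direct
products over an optimal admissible list then proves the claim, by Propositions
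\ref{basic} and \ref{packing}.

By analyticity, there are an open box $U\subseteq Q$, signs $s_i\in\{-1,1\}$ and
$A>0$ such that $u=u_l$ and $s_i\partial_iu\geq1/A$ on $U$ for all $i\in T$. Choose
$p^\circ\in U$ and $i_0\in T$, and put $c=u(p^\circ)$ and $T'=T\setminus\{i_0\}$. The
implicit function theorem gives $a_0>0$ and a continuous map
$p:[0,a_0]^{T'}\to U$ with
\[
u(p(a))=c,\qquad p_i(a)=p_i^\circ+a_i\ \ (i\in T'),\qquad
p_i(a)=p_i^\circ\ \ (i\notin T).
\]
Let $b=\lfloor\log(a_0/(2A\epsilon))\rfloor$ and $X=T'\times\{1,\ldots,b\}$. Given
$\sigma\in\{0,1\}^X$, let $a_i$ be $2A\epsilon$ times the integer with binary digits
$\sigma_{i,1},\ldots,\sigma_{i,b}$, and define
\[
f_i^\sigma(j,x)=\begin{cases}
p_i(a)+s_iA\epsilon(2\sigma_{i,x}-1)&\textnormal{if }j=i,\\
p_i(a)&\textnormal{otherwise.}
\end{cases}
\]
Let $\F_i$ consist of all the $f_i^\sigma$. For $i\in T'$, the function $f_i^\sigma$
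is determined by $a_i$ and increases with it, so $\F_i$ is a chain. The class
$\F_{i_0}$ consists of constants, and each other class is a single constant. For
small $\epsilon$, all the points $f^\sigma(j,x)$ lie in $U$. Then $u(f^\sigma(j,x))$
is at least $c+\epsilon$ if $\sigma_{j,x}=1$, and at most $c-\epsilon$ otherwise.

{\em Part 2.} Choose $p,q\in Q$ with $\Delta=u(q)-u(p)>\|p-q\|_\infty/\lambda$. Cut
the segment between them into $\lfloor\Delta/(2\epsilon)\rfloor$ equal parts. The
endpoints $p',q'$ of some part satisfy $u(q')-u(p')\geq2\epsilon$, and
$\|p'-q'\|_\infty<2\lambda\epsilon$ when $\epsilon$ is small. Let $\F_i$ consist of
all functions $\mathbb{N}\to\{p_i',q_i'\}$. Then $\fat_{\lambda\epsilon}(\F_i)=0$,
while the composition $\epsilon$-shatters every finite set.
\end{proof}

Here are two applications, both for $\lambda<1/L$.

\begin{example}
If $u$ is analytic and depends on all its variables, then
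$\kappa=D-\max_id_i$, so the largest class does not contribute to the leading
term. For multiplication we have $L=2$, and
\[
\Phi_u(\epsilon,\lambda\epsilon;d_1,d_2)=(\min(d_1,d_2)+o(1))\log(1/\epsilon).
\]
\end{example}

\begin{example}
Let $G$ be a graph on $\{1,\ldots,k\}$ with at least one edge, and let $u(p)$ be the
maximum of $p_ip_j$ over its edges. The supports are the edges. If all $d_i=1$, then
by Proposition \ref{packing}, $\kappa$ is the size of a maximum matching of $G$. For
a triangle with all $d_i=d$, we get $\kappa=\lfloor3d/2\rfloor$, so the leading
constant need not be linear in $d$.
\end{example}

\section{The Fat Shattering Dimension for an Arbitrary Connective}\label{arbitrary}

Without analyticity, growth rates other than $\log(1/\epsilon)$ occur. They are all
described by one packing number.

\subsection{The jump number}

\begin{defin}
A {\em jump at level $c$} is a pair $(p,q)\in Q^2$ with $u(p)\leq c-\epsilon$ and
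$u(q)\geq c+\epsilon$. Its {\em $i$-th shadow} is the possibly empty interval
\[
J_i=[\min(p_i,q_i)+\delta,\ \max(p_i,q_i)-\delta].
\]
The {\em jump number} $\nu_u(\epsilon,\delta)$ is the supremum of the lengths of lists
of jumps, at a common level, whose $i$-th shadows are pairwise disjoint for every $i$.
\end{defin}

Repetitions are allowed, so one jump whose shadows are all empty makes the jump number
infinite. If the jump number is $0$, then clearly $\Phi_u=0$.

\begin{them}\label{general}
Let $u$ be any connective, let $\epsilon,\delta>0$, and suppose
$\nu=\nu_u(\epsilon,\delta)\in[1,\infty]$. Then
\[
\Big(\min_id_i\Big)\max\Big\{1,\Big\lfloor\log\frac{\nu}{2k+1}\Big\rfloor\Big\}
\leq\Phi_u(\epsilon,\delta;\dd)\leq4D\log(25k)\log(64k^3\nu).
\]
In particular, $\Phi_u(\epsilon,\delta;d,\ldots,d)$ equals $d\log(2\nu)$ up to factors
depending only on $k$.
\end{them}

The upper bound counts shattered sets along a separating tree, a method taken from
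\cite{abch,mv}. The thresholds for the tree come from the theorem of Tardos and Kaiser
on piercing unions of intervals, in the following form due to Alon.

\begin{them}[\cite{alon}]\label{pierce}
Suppose each member of a finite family is a nonempty union of at most $k$ closed
intervals, and no $\nu+1$ members are pairwise disjoint. Then some set of at most
$2k^2\nu$ points meets every member.
\end{them}

\begin{proof}[Proof of Theorem \ref{general}]
{\em The lower bound.} By Proposition \ref{basic}, we may assume all $d_i=1$. One jump
shatters one point. Now let $b\geq1$ satisfy $(2k+1)2^b\leq\nu$, and take that many
jumps with disjoint shadows. Draw an arc from a jump $(p,q)$ to another jump if, for
some $i$, the $i$-th shadow of the latter contains $(p_i+q_i)/2$. Every outdegree is at
most $k$, so every subgraph has a vertex of degree at most $2k$, and the graph is
$(2k+1)$-colourable. Choose $2^b$ jumps with no arcs between them, and index them as
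$(p^\sigma,q^\sigma)$ for $\sigma\in\{0,1\}^b$. On $\{1,\ldots,b\}$, define
\begin{equation}\label{code}
f^\sigma(x)=q^\sigma\ \textnormal{ if }\sigma_x=1,\qquad
f^\sigma(x)=p^\sigma\ \textnormal{ if }\sigma_x=0,
\end{equation}
and let $\F_i$ consist of the $f_i^\sigma$. The composition $\epsilon$-shatters all $b$
points.

Suppose $\F_i$ $\delta$-shatters $\{x,x'\}$ with witnesses $s\leq s'$. Some
$f_i^\sigma$ is low at $x$ and high at $x'$, so $[s,s']\subseteq J_i^\sigma$. Another
function $f_i^\tau$ is high at $x$ and low at $x'$, so
\[
a:=\min(p_i^\tau,q_i^\tau)+\delta\leq s',\qquad
a':=\max(p_i^\tau,q_i^\tau)-\delta\geq s.
\]
If $a\leq a'$, then $J_i^\tau$ meets $J_i^\sigma$. If $a>a'$, then
$(a+a')/2\in[s,s']$, which gives an arc from $\tau$ to $\sigma$. Both are impossible, so
$\fat_\delta(\F_i)\leq1$.

{\em The upper bound.} Let $\nu<\infty$, and suppose the tuples $f^\sigma$ realize the
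shattering of $n\geq D$ points. Fix a point $x$. Whenever $\sigma_x=0$ and $\tau_x=1$,
the pair $(f^\sigma(x),f^\tau(x))$ is a jump at level $c_x$. Place $k$ copies of $\unit$
disjointly on the line and apply Theorem \ref{pierce} to the shadows. We get at most
$2k^2\nu$ {\em tests} $(x,i,s)$ with the following property. Call $\sigma$ {\em low} for
the test if $f_i^\sigma(x)\leq s-\delta$, and {\em high} if
$f_i^\sigma(x)\geq s+\delta$. Then any $\sigma,\tau$ which differ at $x$ are {\em
separated} by some test at $x$, meaning that one is low and the other high.

We claim that if $A\subseteq\{0,1\}^n$ has $|A|\geq2^{n/2}$, then for some test, the low
part and the high part of $A$ both have at least $|A|/(25k)$ elements. Give $A$ the
uniform distribution. By subadditivity of entropy, some bit $\sigma_x$ has entropy at
least $1/2>H(0.1)$, so two independent elements differ at $x$ with probability at least
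$0.18$. For some $i$, they are then separated by a test $(x,i,s)$ with probability at
least $0.18/k$. Suppose each test with this $x$ and $i$ has a part of probability less
than $1/(25k)$. Low parts are nested, and so are high parts, so the union of these small
parts has probability less than $2/(25k)$. Every separated pair has a member in this
union. Thus $0.18/k<4/(25k)$, which is false, and the claim follows.

Let $\mathrm{sh}(A)$ be the number of sets of tests, including the empty set, on which
$A$ realizes every pattern of low and high. If $A_0$ and $A_1$ are the low and high
parts for a test, then
\[
\mathrm{sh}(A)\geq\mathrm{sh}(A_0)+\mathrm{sh}(A_1).
\]
Indeed, no set counted on the right contains this test, and a set counted twice can be
enlarged by it. The claim can be applied to a depth of at least $n/a$, where
$a=2\log(25k)$, so $\mathrm{sh}(\{0,1\}^n)\geq2^{n/a}$. On the other hand, in a counted
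set, the tests with index $i$ are at distinct points, which $\F_i$ $\delta$-shatters. So
a counted set has at most $D$ of the at most $2k^2\nu n$ tests, and
\[
2^{n/a}\leq(2\mathrm{e}k^2\nu n/D)^D.
\]
With $z=n/D$, and using $\log y\leq y$ for $y=z/(2a)$, this gives
\[
z\leq a\log(2\mathrm{e}k^2\nu z)\leq a\log(4\mathrm{e}ak^2\nu)+z/2.
\]
Since $4\mathrm{e}a\leq64k$ for $k\geq2$, we conclude that $z\leq2a\log(64k^3\nu)$.
\end{proof}

In the next two examples, $L$ is again the Lipschitz constant of $u$,
$\delta=\lambda\epsilon$ with $\lambda<1/L$, and $\theta=1-\lambda L$. Given a jump
$(p,q)$, move $p_i$ and $q_i$ towards each other by $\delta$, stopping if they meet. The
new points satisfy $u(p')\leq c-\theta\epsilon$ and $u(q')\geq c+\theta\epsilon$. Each
coordinate which varies on the segment $[p',q']$ ranges over its shadow.

\begin{example}
If $\kappa=0$ in Theorem \ref{main}, then $\Phi_u(\epsilon,\lambda\epsilon;\dd)$ is
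bounded as $\epsilon\to0$.
\end{example}
\begin{proof}
By Proposition \ref{packing}, every piece depends on at most one variable. Fix $M+1$
numbers in $(c-\theta\epsilon,c+\theta\epsilon)$. On $[p',q']$, the connective takes all
of these values, so one of them is taken by a piece which is not constant on the segment.
A nonconstant analytic function on $\unit$ takes each value a bounded number of times.
Hence boundedly many points pierce a shadow of every jump at level $c$, and $\nu$ is
bounded.
\end{proof}

\begin{example}
For the $C^\infty$ connective $u(p)=(1+\exp(-1/p_1)\sin(1/p_1))/2$, the quantity
$\Phi_u(\epsilon,\lambda\epsilon;\dd)$ has order $\log\log(1/\epsilon)$.
\end{example}
\begin{proof}
Consecutive points with $\sin(1/p_1)=\pm1$ and $\exp(-1/p_1)\geq2\epsilon$ give
$\Omega(\log(1/\epsilon))$ jumps at level $1/2$ with disjoint shadows. Conversely, let
$a=1/\ln(1/(\theta\epsilon))$. On $[0,a]$, the oscillation of $u$ is at most
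$\theta\epsilon$, so a first shadow which meets $[0,a]$ contains $a$. Every other first
shadow contains a solution of $u=c$ in $(a,1]$, and there are $O(\log(1/\epsilon))$ of
these. So $\nu$ has order $\log(1/\epsilon)$.
\end{proof}

\subsection{Characterization of connectives preserving finite pseudo-dimension}

Maxima and minima are known to preserve finite pseudo-dimension, and Example \ref{mean}
reflects the failure of this for sums. The construction \eqref{code} locates the boundary
between the two behaviours. By a {\em box} we mean a product of intervals of any kind.

\begin{them}
For a connective $u$, the following are equivalent.
\begin{enumerate}
\item The class $u(\F_1,\ldots,\F_k)$ has finite pseudo-dimension whenever all the $\F_i$
do.
\item There is $N$ such that every set $\{p\in Q:u(p)>c\}$ is a union of at most $N$
boxes.
\end{enumerate}
\end{them}
\begin{proof}
Assume 2, and let $n$ points be shattered by the composition. The pattern of
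$u(f_1,\ldots,f_k)$ is determined by at most $2Nn$ conditions of the form $f_i(x)>s$ or
$f_i(x)\geq s$ for each $i$. The binary class which $\F_i$ induces on these conditions has
VC dimension at most $\Pdim(\F_i)$. By Sauer's Lemma,
$2^n\leq(2Nn+1)^{\sum_i\Pdim(\F_i)}$, so $n$ is bounded.

Assume that 2 fails. For each $c$ and $i$, partition the $i$-th axis into maximal intervals
on which the slice of $\{u>c\}$ is constant. The set $\{u>c\}$ is a union of products of
such intervals. So for each $b$, there are $c$ and $i$ with at least $2^{b+1}$ intervals.
Pairing these off in order gives $2^b$ pairs $(p,q)$ which differ only in coordinate $i$,
satisfy $u(p)\leq c<u(q)$, and span disjoint intervals in that coordinate. With these
pairs, \eqref{code} defines chains on a set $X_b$ of $b$ points, and their composition
shatters $X_b$ at some positive scale.

Extend all these functions by zero to the disjoint union of the $X_b$, and let $\F_j$ be
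the union of the $j$-th chains. No member of $\F_j$ is positive on two different sets
$X_b$, and on each $X_b$ the class is still a chain. So $\Pdim(\F_j)\leq1$ for every $j$,
while the composition has infinite pseudo-dimension.
\end{proof}

\section{Open Questions}

The lower bound in Theorem \ref{main} has error $O(1)$, but our upper bound only has error
$o(\log(1/\epsilon))$. We do not know the second term. The theorem also leaves out the
ratio $\lambda=1/L$, where Theorem \ref{general} gives the order of growth in terms of the
jump number but no leading constant.

The two sides of Theorem \ref{general} differ by a factor depending on $k$. It would be
interesting to find a parameter of an arbitrary connective which determines $\Phi_u$ up to
absolute constants. By Theorem \ref{main}, such a parameter must take account of how the
variables are grouped.

\section{Conclusion}

For a piecewise analytic connective, the largest Fat Shattering dimension of a composition
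class is $(\kappa+o(1))\log(1/\epsilon)$ at every ratio of scales below $1/L$, and it is
infinite for small $\epsilon$ at every ratio above $1/L$. The integer $\kappa$ is computed
from the dimensions of the classes and the supports of the pieces. For any connective, the
logarithm of the jump number gives the order of growth, and finite pseudo-dimension is
preserved exactly when the superlevel sets are unions of boundedly many boxes.

\end{document}
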